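# The exact Lipschitz threshold for unrelaxed resolvent iterations with nearly uniformly Lipschitzian mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Balooee and Cho approximate the solution $u^*$ of an extended general mixed variational inequality by the scheme $u_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nF(u_n)$. Here $F$ is a $\psi$-contraction and $S$ is a nearly uniformly $L$-Lipschitzian mapping that fixes $u^*$. They prove convergence when $L\psi<1$. For $\alpha_n\equiv1$, in any real Hilbert space of dimension at least two, we find the exact threshold $L^*(F)$ for every such $F$. The scheme always converges if $L<L^*(F)$, and a Lipschitzian retraction onto an arc stalls it if $L>L^*(F)$. For mixed variational inequalities with a $\kappa$-strongly monotone Lipschitz operator and step size $\rho\to0$, the known tolerance $L-1\sim\kappa\rho$ improves by exactly the factor $\mathrm e/2$ in the worst case. It improves to order $1/\log^2(1/\rho)$ if the convex term has a Lipschitz gradient. Relaxation can destroy the latter gain. For $\alpha_n=1/(n+1)$, $F=(1-\rho)I$ and small $\rho$, we construct a uniformly $(1+C\rho)$-Lipschitzian mapping of $\ell_2$ for which the scheme is unbounded.

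**Keywords** Mixed variational inequalities · Nearly uniformly Lipschitzian mappings · Resolvent operator · Logarithmic spiral · Mann iteration

**Mathematics Subject Classification** 47H09 · 47J20 · 47J25

## 1 Introduction

Since the work of Stampacchia [13], a standard way to solve a variational inequality has been to rewrite it as a fixed point equation. For mixed variational inequalities this equation contains the resolvent of a convex function. It leads to splitting methods [7] and to methods for problems with several operators [11].

One may also require the solution to be a fixed point of a second mapping $S$. Noor and Huang [10] treated nonexpansive $S$. Balooee and Cho [1] allowed the nearly uniformly $L$-Lipschitzian mappings of Sahu [12], which need not be continuous. Their two convergence theorems involving $S$ assume $L\psi<1$, where $\psi$ is the contraction constant of the resolvent step.

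Similar conditions occur in later work. Traonmilin, Aujol and Guennec [14] prove convergence of generalized projected gradient descent when the product of two constants, both restricted to a model set, is below one. Luke, Thao and Tam [8] offset the expansion of almost averaged mappings by metric subregularity. For the *existence* of fixed points of uniformly Lipschitzian mappings in Hilbert space, the sharp constant is now known to be $\pi/2$ [9]. We know of no sharp result for the *convergence* of the schemes in [1].

In this paper we ask how far the condition $L\psi<1$ can be weakened. For the unrelaxed schemes, Theorem 4.1 and Corollary 4.2 give the exact threshold for each individual problem. It depends only on the shapes of the triangles $u,F(u),u^*$. When the angle at $F(u)$ is acute, the product condition cannot be improved for that triangle. When it is obtuse, the correct condition is given by a logarithmic spiral. Theorem 5.1 evaluates the threshold for mixed variational inequalities with small step size. Theorem 6.1 shows that, in $\ell_2$ with weights $1/(n+1)$, the tolerance $L-1$ of [1] is optimal up to a constant factor, even for the simplest problem.

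Three earlier ideas are used. Goebel and Kirk [5] observed that a uniformly Lipschitzian mapping is nonexpansive for the metric $\sup_n\|S^nx-S^ny\|$; we use a discrete path metric derived from it. Segments and logarithmic spirals are known as shortest paths among growing discs [3]. Slow motion along a curve on the unit sphere of $\ell_2$ underlies the counterexamples to strong convergence in [2, 4, 6], and our chain of quarter circles follows Hundal [6].

## 2 Formulations and basic facts

Let $\mathcal H$ be a real Hilbert space with $\dim\mathcal H\ge2$. Let $T,g,h:\mathcal H\to\mathcal H$, let $\varphi$ be proper, convex and lower semicontinuous, and let $\rho>0$. The problem is to find $u$ such that
$$\langle\rho T(u)+h(u)-g(u),\,v-h(u)\rangle\ge\rho\varphi(h(u))-\rho\varphi(v),\qquad\forall v\in\mathcal H.\tag{2.1}$$
With $J^\rho_\varphi=(I+\rho\partial\varphi)^{-1}$, this is equivalent to $h(u)=J^\rho_\varphi(g(u)-\rho T(u))$. In [1] the inequality is printed with $\varphi(u)$ and test points $g(v)$. We use (2.1) because it is equivalent to the equation on which the algorithms of [1] are based.

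We assume that $T,g,h$ are Lipschitz continuous with constants $\xi,\sigma,\tau$, and that for some $\kappa,\mu>0$,
$$\langle Tx-Ty,gx-gy\rangle\ge\kappa\|x-y\|^2,\qquad\langle hx-hy,x-y\rangle\ge\mu\|x-y\|^2 .$$
Then $I-h$ and $g-\rho T$ are Lipschitz continuous with constants
$$\psi_1=\sqrt{1-2\mu+\tau^2},\qquad\psi_2=\sqrt{\sigma^2-2\rho\kappa+\rho^2\xi^2}.$$
We also assume $\psi:=\psi_1+\psi_2<1$, which is the purpose of condition (3.2) of [1]. Then
$$F=I-h+J^\rho_\varphi\circ(g-\rho T)$$
is a $\psi$-contraction, and its fixed point $u^*$ is the unique solution of (2.1). Moreover $h$ is invertible and $\psi_2/(1-\psi_1)\le\psi$. Hence
$$\widetilde F=J^\rho_\varphi\circ(g-\rho T)\circ h^{-1}$$
is a $\psi$-contraction with fixed point $h(u^*)$.

**Definition 2.1** [12] A mapping $S:\mathcal H\to\mathcal H$ is *nearly uniformly $L$-Lipschitzian* if there are $b_n\ge0$ with $b_n\to0$ such that
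$$\|S^nx-S^ny\|\le L(\|x-y\|+b_n),\qquad\forall x,y\in\mathcal H,\ n\ge1.$$
It is *uniformly $L$-Lipschitzian* if one can take $b_n\equiv0$.

A *retraction* is a mapping with $S^2=S$. An $L$-Lipschitzian retraction is uniformly $L$-Lipschitzian.

The next two schemes are Algorithms 4.9 and 6.3 of [1]. We omit the step $n=0$, which does not involve $S$. In both, $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. We call a scheme *unrelaxed* if $\alpha_n\equiv1$.

**Algorithm 2.2** Given $u_1\in\mathcal H$, put $u_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nF(u_n)$.

**Algorithm 2.3** Given $z_1\in\mathcal H$, put
$$h(u_n)=S^nJ^\rho_\varphi z_n,\qquad z_{n+1}=(1-\alpha_n)z_n+\alpha_n(g(u_n)-\rho T(u_n)).$$

**Theorem 2.4** [1, Theorems 5.2 and 7.1] *Let $S$ be nearly uniformly $L$-Lipschitzian with $L\psi<1$. If $S$ fixes $u^*$, Algorithm 2.2 converges strongly to $u^*$. If $S$ fixes $h(u^*)$, Algorithm 2.3 converges strongly to $z^*=g(u^*)-\rho T(u^*)$.*

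## 3 Logarithmic spirals and Lipschitzian retractions

This section solves the extremal problem behind the threshold. Fix $u,p,o\in\mathcal H$ with $\|p-o\|<\|u-o\|$. Put $r=\|p-o\|$ and $s=\|u-p\|>0$. If $r>0$, define $\beta\in[-\pi/2,\pi/2]$ by
$$\sin\beta=\frac{\langle u-p,\,p-o\rangle}{rs}.$$
Thus the triangle $u,p,o$ has angle $\pi/2+\beta$ at $p$.

**Definition 3.1** Put $\Lambda(u,p,o)=\infty$ if $r=0$. Otherwise put
$$\Lambda(u,p,o)=\begin{cases}\|u-o\|/r,&\beta\le0,\\[2pt] \sqrt{1+k^2},\ \text{ where } k\log(kr/s)=\beta,&\beta>0.\end{cases}$$

The function $k\log(kr/s)$ is nonpositive on $(0,s/r]$ and then increases to infinity. So $k$ is uniquely determined.

**Lemma 3.2** *Let $\gamma:[0,\ell]\to\mathcal H$ be a polygonal path from $u$ to $o$, parametrized by arc length. If $\lambda>1$ and $t\le\lambda\|\gamma(t)-p\|$ for all $t$, then $\lambda\ge\Lambda(u,p,o)$.*

*Proof* Taking $t=\ell$ gives $\|u-o\|\le\ell\le\lambda r$. This shows that $r>0$ and settles the case $\beta\le0$.

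Let $\beta>0$ and $k=\sqrt{\lambda^2-1}$. Put $R(t)=\|\gamma(t)-p\|>0$, and let $\omega(t)$ be the angle between $\gamma(t)-p$ and $u-p$. These functions are Lipschitz continuous, and $R'^2+R^2\omega'^2\le1$ almost everywhere. By the Cauchy–Schwarz inequality, $R'+kR\omega'\le\lambda$. Since $R\ge t/\lambda$, we get
$$k\omega'\le\frac{\lambda^2}{t}-\frac{R'}{R}.\tag{3.1}$$

We have $\omega(0)=0$ and $\omega(\ell)=\pi/2+\beta$. Choose $t_0$ with $\omega(t_0)=\pi/2$ and put $R_0=R(t_0)$. Then
$$t_0^2\ge s^2+R_0^2=k^2(s/k)^2+R_0^2 .$$
Concavity of the logarithm, with weights $k^2/\lambda^2$ and $1/\lambda^2$, gives
$$\lambda^2\log(t_0/\lambda)\ge k^2\log(s/k)+\log R_0 .$$
Integrating (3.1) over $[t_0,\ell]$ and using $\ell\le\lambda r$, we obtain
$$k\beta\le\lambda^2\log\frac{\lambda r}{t_0}-\log\frac r{R_0}\le k^2\log\frac{kr}{s}.$$
Hence $\lambda\ge\Lambda(u,p,o)$. ∎

**Lemma 3.3** *If $\Lambda=\Lambda(u,p,o)<\infty$, there is a $\Lambda$-Lipschitzian retraction $S$ of $\mathcal H$ onto an arc with $S(o)=o$ and $S(p)=u$. In particular, $\Lambda\ge\|u-o\|/r$.*

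*Proof* It suffices to find a unit speed path $\gamma:[0,\ell]\to\mathcal H$ from $u$ to $o$ and a $\Lambda$-Lipschitzian $f:\mathcal H\to[0,\infty)$ with $f(p)=0$ and $f(\gamma(t))=t$. Then $S(x)=\gamma(\min\{f(x),\ell\})$ has the stated properties.

Let $\beta\le0$, and let $\gamma$ be the segment. Since $\langle u-p,o-p\rangle\ge0$,
$$\|\gamma(t)-p\|\ge\langle\gamma(t)-p,\,o-p\rangle/r\ge tr/\ell=t/\Lambda .$$
So $f(x)=\min\{\|x-u\|,\Lambda\|x-p\|\}$ works.

Let $\beta>0$, with $k$ as in Definition 3.1. Choose orthonormal $e_1,e_2$ with
$$u-p=se_1,\qquad o-p=r(-\sin\beta\,e_1+\cos\beta\,e_2).$$
Write $x_i=\langle x-p,e_i\rangle$, and use polar coordinates $(R,\omega)$ about $p$ in this plane. Let $\gamma$ follow the segment from $u$ to $p+(s/k)e_2$, and then the spiral
$$R=(s/k)\,\mathrm e^{(\omega-\pi/2)/k},\qquad\pi/2\le\omega\le\pi/2+\beta .$$
By the choice of $k$, it ends at $o$. On the segment, $x_1\ge0$ and $t=\Lambda x_2$. On the spiral, $x_1\le0\le x_2$ and $dt=\Lambda\,dR$, so $t=\Lambda R$. Thus
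$$f(x)=\Lambda\sqrt{\min\{x_1,0\}^2+\max\{x_2,0\}^2}$$
works. ∎

## 4 Convergence analysis and the exact threshold

For a $\psi$-contraction $F$ with fixed point $u^*$, define
$$L^*(F)=\inf_{u\ne u^*}\Lambda(u,F(u),u^*).$$
Lemma 3.3 shows that $L^*(F)\ge1/\psi>1$. The following is our main result.

**Theorem 4.1** *Let $F$ be any $\psi$-contraction of $\mathcal H$, with fixed point $u^*$.*

(a) *Let $L<L^*(F)$, and let $S$ be nearly uniformly $L$-Lipschitzian with $Su^*=u^*$. Then the unrelaxed Algorithm 2.2 converges strongly to $u^*$ from every starting point. The convergence is R-linear if $S$ is uniformly $L$-Lipschitzian.*

(b) *Let $L>L^*(F)$. There are an $L$-Lipschitzian retraction $S$ fixing $u^*$ and a point $u_1\ne u^*$ such that Algorithm 2.2 gives $u_n\equiv u_1$ for every choice of $\{\alpha_n\}$.*

*Proof* (a) We may assume $u^*=0$. Choose $L'$ and $\lambda$ with $\max\{1,L\}<L'<\lambda<L^*(F)$, and put
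$$c=(1-\psi)\frac{\lambda-L'}{\lambda+1},\qquad q=1-\frac c{L'}\in(0,1).$$
Fix $\varepsilon>0$. Choose $m\ge1$ such that $L(\varepsilon/L'+b_n)\le\varepsilon$ for all $n\ge m$.

Call $x$ and $y$ *adjacent* if $\|S^nx-S^ny\|\le\varepsilon$ for $n=0$ and for all $n\ge m$. Points at distance at most $\varepsilon/L'$ are adjacent, and $S^n$ preserves adjacency when $n\ge m$. Let $W(x)$ be $\varepsilon$ times the least number of links in a chain of adjacent points from $x$ to $0$. Then
$$\|x\|\le W(x)\le W(y)+L'\|x-y\|+\varepsilon,\qquad W(S^nx)\le W(x)\quad(n\ge m).\tag{4.1}$$

Let $u\ne0$ and $p=F(u)$. Take a shortest chain $u=x_0,\dots,x_N=0$, and let $\gamma$ be the polygonal path through it. By Lemma 3.2 there is $t$ with $t>\lambda\|\gamma(t)-p\|$. Hence
$$(1-\psi)\|u\|\le\|u-p\|\le t+t/\lambda,$$
and therefore
$$t-L'\|\gamma(t)-p\|\ge t(1-L'/\lambda)\ge c\|u\| .$$

Suppose that $\gamma(t)$ lies on the $i$th link. Then $t\le i\varepsilon$, so $W(x_i)\le W(u)-t$. Also $\|x_i-\gamma(t)\|\le\varepsilon$. By (4.1),
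$$W(p)\le W(u)-c\|u\|+(L'+1)\varepsilon\le qW(u)+(L'+2)\varepsilon,$$
where the last step uses $W(u)\le L'\|u\|+\varepsilon$. The resulting bound also holds for $u=0$.

It follows that $W(u_{n+1})\le qW(u_n)+(L'+2)\varepsilon$ for $n\ge m$. Thus
$$\|u_n\|\le q^{n-m}(L'\|u_m\|+\varepsilon)+\frac{(L'+2)\varepsilon}{1-q}.$$
Since $q$ does not depend on $\varepsilon$, we conclude that $u_n\to0$. If $b_n\equiv0$, take $m=1$ and let $\varepsilon\to0$ to get $\|u_n\|\le L'q^{n-1}\|u_1\|$.

(b) Choose $u_1\ne u^*$ with $\Lambda(u_1,F(u_1),u^*)\le L$. Lemma 3.3 gives a retraction that fixes $u^*$ and satisfies $S^nF(u_1)=u_1$ for all $n\ge1$. ∎

**Corollary 4.2** *Let $S$ be nearly uniformly $L$-Lipschitzian and fix $h(u^*)$. If $L<L^*(\widetilde F)$, the unrelaxed Algorithm 2.3 converges strongly to $z^*$. If $L>L^*(\widetilde F)$, there is such an $S$ for which it has a constant orbit different from $z^*$, for every $\{\alpha_n\}$.*

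*Proof* In the unrelaxed scheme, $w_n=h(u_n)$ satisfies $w_{n+1}=S^{n+1}\widetilde F(w_n)$. The shift of the exponent does not affect the proof of Theorem 4.1(a). So $w_n\to h(u^*)$, and $z_n\to z^*$.

For the second claim, take $S$ and $w\ne h(u^*)$ with $S\widetilde F(w)=w$, as in Theorem 4.1(b). The orbit of $z_1=(g-\rho T)(h^{-1}w)$ is constant. Since $SJ^\rho_\varphi z_1=w\ne h(u^*)$, we have $z_1\ne z^*$. ∎

*Remark 4.3* For $\alpha_n\equiv1$, these results contain Theorem 2.4. Theorem 4.1(b) also holds at $L=L^*(F)$ whenever the infimum is finite and attained.

*Example 4.4* Let $T=g=h=I$ and $\varphi=0$. Then $F=(1-\rho)I$ and $\psi=|1-\rho|$. For $1<\rho<2$ we have $\beta=-\pi/2$, so $L^*(F)=1/\psi$. For $0<\rho<1$ we have $\beta=\pi/2$, so
$$L^*(F)=\sqrt{1+k^2},\qquad k\log\frac{k(1-\rho)}{\rho}=\frac\pi2 .$$
At $\rho=10^{-6}$ this gives $L^*(F)\approx1.0088$, whereas $1/\psi\approx1.000001$.

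## 5 Mixed variational inequalities with small step size

In this section $g=h=I$. Thus $T$ is $\kappa$-strongly monotone and $\xi$-Lipschitz continuous, and $F_\rho=J^\rho_\varphi\circ(I-\rho T)$. Theorem 2.4 requires $L<1/\psi=1+\kappa\rho+O(\rho^2)$.

**Theorem 5.1** *Fix $0<\kappa\le\xi$ and let $\rho\to0$.*

(a) *Over all such $T$ and all proper, convex, lower semicontinuous $\varphi$,*
$$\inf_{T,\varphi}L^*(F_\rho)=1+\Big(\frac{\mathrm e}2+o(1)\Big)\kappa\rho .$$

(b) *Suppose that $\varphi$ has a $\delta$-Lipschitz gradient for a fixed $\delta\ge0$. Put $a=\arcsin\frac{\kappa}{\xi+\delta}$. Then*
$$\frac{a^2-o(1)}{2\log^2(1/\rho)}\le L^*(F_\rho)-1\le\frac{\pi^2+o(1)}{8\log^2(1/\rho)} .$$
*For $\varphi=0$ and $\delta=0$, each bound is asymptotically attained by a linear $T$.*

*Proof* Let $u\ne u^*$ and $p=F_\rho(u)$. Use the notation of Section 3 with $o=u^*$. There is $w\in\partial\varphi(p)$ such that, with $w^*=-Tu^*\in\partial\varphi(u^*)$,
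$$u-p=\rho\big[(Tu-Tp)+(Tp-Tu^*)+(w-w^*)\big].\tag{5.1}$$
Points with $r=0$ do not affect the infimum. So assume $r>0$, put $x=r/s$, and write $\Lambda(u,p,u^*)=\sqrt{1+k^2}$ with $k>0$. Taking the inner product of (5.1) with $p-u^*$ gives
$$\sin\beta\ge\rho(\kappa x-\xi).\tag{5.2}$$

(a) If $\beta\le0$, then $x\le\xi/\kappa$ and
$$k^2=x^{-2}+2x^{-1}\sin\beta\ge(\kappa/\xi)^2(1-2\rho\xi^2/\kappa).$$
This stays away from zero as $\rho\to0$.

If $\beta>0$, then $k\log(kx)=\beta\ge\rho\kappa x-\rho\xi$. Maximizing over $x$ gives
$$-\frac{\rho\xi}k\le\log(kx)-\frac{\rho\kappa x}{k}\le\log\frac{k^2}{\mathrm e\kappa\rho}.$$
For small $\rho$ we have $k^2\ge\psi^{-2}-1\ge\kappa\rho$, so $\rho\xi/k\to0$ uniformly. Hence $k^2\ge(\mathrm e-o(1))\kappa\rho$, which proves the lower bound.

For the upper bound, take orthonormal $e_1,e_2$. Let $T=\kappa I$, and let $\varphi$ be the indicator function of $\mathbb Re_1$. Put $u=e_1+be_2$ with $b=\sqrt{\kappa\rho/\mathrm e}$. Then $p=(1-\kappa\rho)e_1$, $r\to1$, $s\sim b$ and $\beta\sim\kappa\rho/b=\mathrm eb$. So $kx\log(kx)=\beta x\to\mathrm e$. This gives $kx\to\mathrm e$ and $k^2\sim\mathrm e\kappa\rho$.

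(b) By (5.1), $(1-\rho\xi)s\le\rho(\xi+\delta)r$. In particular, $r>0$ for small $\rho$. Together with (5.2), this gives
$$\frac{1-\rho\xi}{\xi+\delta}\le\rho x\le\frac{1+\rho\xi}{\kappa},\qquad a-o(1)\le\beta\le\frac\pi2 .$$
So $\rho x$ and $\beta$ stay in compact subsets of $(0,\infty)$. The equation $k\log(kx)=\beta$ then gives
$$k=\frac{(1+o(1))\beta}{\log(1/\rho)}$$
uniformly in $u$, and both bounds follow.

Now let $\varphi=0$. For $T=\kappa I$ we have $\beta\equiv\pi/2$, so the upper bound is attained. For the lower bound, let $T$ act on a plane as multiplication by $\kappa+\mathrm i\sqrt{\xi^2-\kappa^2}$, and as $\kappa I$ on its orthogonal complement. For $u$ in that plane, $\sin\beta\to\kappa/\xi$. ∎

## 6 The relaxed algorithm with Cesàro weights

We now show that the logarithmic tolerance of Theorem 5.1(b) does not survive relaxation. We use the problem of Example 4.4.

**Theorem 6.1** *There are absolute constants $C,\rho_0>0$ with the following property. For each $0<\rho\le\rho_0$ there is a uniformly $(1+C\rho)$-Lipschitzian mapping $S:\ell_2\to\ell_2$ with $S(0)=0$ such that Algorithm 2.2, with $F=(1-\rho)I$ and $\alpha_n=1/(n+1)$, has an unbounded orbit.*

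The mapping moves directions along the quarter circles from $e_0$ to $e_1$, from $e_1$ to $e_2$, and so on, at decreasing speed. It preserves a weighted norm whose weight has narrow bumps. The averages $u_n$ linger on the bumps, while the points $S^nu_n$ cross them quickly. This makes $\|u_n\|$ grow.

Below, $C$ denotes absolute constants that may change from line to line. Let $M$ be a sufficiently large even integer, and put
$$\eta=2^{-12},\qquad K=32\eta^{-3}=2^{41},\qquad\Delta=\frac{\pi}{2M},\qquad\varepsilon=10^5\Delta^2 .$$

*The motion of one angle.* For integers $0\le m<M$, put $v(\theta)=K^{-m}(m+2-\theta)$ on $[m,m+1)$. Put $v(M)=0$. Let $f_t$ be the motion on $[0,M]$ with velocity $v$, that is,
$$f_t(\theta)=\Theta^{-1}\big(\min\{\Theta(\theta)+t,\Theta(M)\}\big),\qquad\Theta(\theta)=\int_0^\theta\frac{dy}{v(y)} .$$
Note that $\Theta(m+1)\le2K^m$. Except at finitely many points, $f_t'(\theta)=v(f_t\theta)/v(\theta)\in[0,1]$ and
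$$1-f_t'(\theta)\ge\tfrac12\min\{f_t\theta-\theta,\,1\}.\tag{6.1}$$
Indeed, if $\theta$ and $f_t\theta$ lie in the same interval $[m,m+1)$, the left side equals $(f_t\theta-\theta)/(m+2-\theta)$. Otherwise $f_t'(\theta)\le1/2$.

*The bumps.* For $M/2\le m<M$, let
$$I_m=[m+1-4\eta,\ m+1-\eta],\qquad I_m'=[m+1-3\eta,\ m+1-2\eta].$$
Fix a smooth $\zeta:[0,M]\to[0,1]$ that vanishes outside $\bigcup I_m$, equals $1$ on $\bigcup I_m'$, and satisfies $|\zeta'|,|\zeta''|\le C$.

*Spherical coordinates.* Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. For a square summable sequence $\theta=(\theta_j)_{j\ge1}$ in $[0,M]$, put
$$a_j=\prod_{i>j}\cos\Delta\theta_i,\qquad E(\theta)=a_0e_0+\sum_{j\ge1}a_j\sin(\Delta\theta_j)\,e_j,\qquad Z(\theta)=\sum_{j\ge1}a_j^2\zeta(\theta_j).$$
The vectors $E(\theta)$ are exactly the unit vectors of the nonnegative cone $P$. The number $a_j$ is the norm of the part of $E(\theta)$ in the coordinates $0,\dots,j$. The only ambiguity in the angles is that, if $\theta_j=M$, the earlier ones affect neither $E$ nor $Z$.

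For finitely many angles, $\|dE\|^2=\Delta^2\sum a_j^2\,d\theta_j^2$. By truncation, $E$ is therefore $\Delta$-Lipschitz for the $\ell_2$ distance. The function $Z$ is continuous, being locally a finite sum. If $\theta_j\ge M/2$, then $a_{j-1}\le a_j/\sqrt2$, so $a_j\le4(a_j-a_{j-1})$. Hence
$$0\le Z(\theta)\le\sum_{j:\ \theta_j\ge M/2}a_j\le4.\tag{6.2}$$

*The mapping.* For $j\ge1$ and $t\ge0$, put
$$n_j=K^{3M(j-1)},\qquad\nu_j=K^{-M}/n_j,\qquad\theta^t_j=f_{t\nu_j}(\theta_j).$$
Since $v\le2$, we have
$$\sum_{i>j}(\theta_i^t-\theta_i)\le4t\nu_{j+1}\qquad(j\ge0).\tag{6.3}$$
In particular, $\theta^t$ is square summable. Define
$$\Phi_t(RE(\theta))=R\,\mathrm e^{\varepsilon(Z(\theta)-Z(\theta^t))}E(\theta^t),\qquad R\ge0 .$$
This is well defined because $f_t(M)=M$. The mappings $\Phi_t$ form a positively homogeneous semigroup on $P$. Let $x^+$ be the metric projection of $x$ onto $P$, and set $S(x)=\Phi_1(x^+)$. Then $S^n(x)=\Phi_n(x^+)$.

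**Lemma 6.2** *Every $\Phi_t$ is $(1+C\Delta^2)$-Lipschitzian on $P$.*

*Proof* First use only the angles $\theta_1,\dots,\theta_N$, keeping all the others equal to zero. This gives a locally Lipschitz mapping on the open orthant of $\mathbb R^{N+1}$. As the orthant is convex, it suffices to bound the derivative almost everywhere. By homogeneity we may take $R=1$.

Bars will denote values at $\theta^t$. A unit tangent vector has components $dR$ and $y_j=a_j\Delta\,d\theta_j$, with $dR^2+\|y\|^2=1$. Put
$$\chi_j=\frac{\bar a_j}{a_j}f'_{t\nu_j}(\theta_j)\in[0,1],\qquad D^2=\sum_j(1-\chi_j^2)y_j^2 .$$
The image of the tangent vector has squared length
$$\mathrm e^{2\varepsilon(Z-\bar Z)}\Big[\big(dR+\varepsilon\,d(Z-\bar Z)\big)^2+\|y\|^2-D^2\Big].\tag{6.4}$$

We have $|da_j|\le\|dE\|\le1$, and likewise $|d\bar a_j|\le1$. So (6.2) gives
$$|d(Z-\bar Z)|\le16+\frac1\Delta\Big|\sum_jc_jy_j\Big|,\qquad c_j=a_j\zeta'(\theta_j)-\bar a_j\chi_j\zeta'(\bar\theta_j).$$
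It also gives $\sum|c_j|\le C$. Since $a_j\chi_j\le\bar a_j\le a_j$, we have $0\le a_j-\bar a_j\chi_j\le1-\chi_j^2$. By (6.1),
$$|\zeta'(\theta_j)-\zeta'(\bar\theta_j)|\le C\min\{\bar\theta_j-\theta_j,1\}\le C(1-\chi_j).$$
Hence $|c_j|\le C(1-\chi_j^2)$, and
$$\Big|\sum c_jy_j\Big|^2\le\sum|c_j|\cdot\sum|c_j|y_j^2\le CD^2 .$$
Therefore (6.4) is at most
$$\mathrm e^{8\varepsilon}\Big[1+C\varepsilon+C\frac{\varepsilon^2}{\Delta^2}+C\frac\varepsilon\Delta D-D^2\Big]\le1+C\Big(\varepsilon+\frac{\varepsilon^2}{\Delta^2}\Big)\le1+C\Delta^2 .$$

This bound does not depend on $N$. Any angle sequence $\theta$ is an $\ell_2$ limit of points of $(0,M)^N$ as $N\to\infty$, and their truncated images tend to $\theta^t$. The lemma follows from the continuity of $E$ and $Z$. ∎

We call the steps $n_j\le n<n_{j+1}$ *stage $j$*. Over one stage,
$$\sum\alpha_n\le3M\log K\le86M.\tag{6.5}$$
Identify the plane spanned by $e_{j-1},e_j$ with $\mathbb C$, taking $e_{j-1}=1$ and $e_j=\mathrm i$. On its first quadrant define
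$$G_n(R\mathrm e^{\mathrm i\Delta\theta})=R\,\mathrm e^{\varepsilon(\zeta(\theta)-\zeta(\bar\theta))}\mathrm e^{\mathrm i\Delta\bar\theta},\qquad\bar\theta=f_{n\nu_j}(\theta).$$
A point $x$ of this quadrant has angles $(M,\dots,M,\theta,0,0,\dots)$, and $G_n$ omits only the motion of the angles after the $j$th. So (6.3) gives, during stage $j$,
$$\|\Phi_n(x)-G_n(x)\|\le CK^{-M}\|x\|.\tag{6.6}$$

**Lemma 6.3** *Let $0<\rho\le\Delta^2$. During stage $j$, define*
$$w_{n_j}=e_{j-1},\qquad w_{n+1}=(1-\alpha_n)w_n+\alpha_n(1-\rho)G_n(w_n).$$
*Then $\|w_n\|\le2$ throughout the stage, and $\|w_{n_{j+1}}\|\ge\mathrm e^{\Delta}$.*

*Proof* In this proof write $w_n=R_n\mathrm e^{\mathrm i\Delta\theta_n}$, $\bar\theta_n=f_{n\nu_j}(\theta_n)$ and $d_n=\bar\theta_n-\theta_n\ge0$. Then
$$\frac{w_{n+1}}{w_n}=1-\alpha_n+\alpha_ns_n\mathrm e^{\mathrm i\Delta d_n},\qquad s_n=(1-\rho)\mathrm e^{\varepsilon(\zeta(\theta_n)-\zeta(\bar\theta_n))}.\tag{6.7}$$
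Since $s_n\le\mathrm e^\varepsilon$ and $M\varepsilon\to0$ as $M\to\infty$, (6.5) gives $R_n\le2$.

For large $M$ we have $s_n\in[0.9,1.1]$. The quotient in (6.7) then has real part at least $1/2$ and modulus at most $1.1$. Using $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$ to estimate its argument, we obtain
$$\theta_{n+1}=(1-\gamma_n)\theta_n+\gamma_n\bar\theta_n,\qquad\alpha_n/2\le\gamma_n\le\min\{1,3\alpha_n\}.\tag{6.8}$$
In particular, $\theta_n$ is nondecreasing. Put $N_m=K^m/\nu_j=K^{m+M}n_j$.

*Step 1: the position of the orbit.* For $0\le m\le M$, the velocity beyond $m$ is at most $2K^{-m}$. So
$$(\bar\theta_n-m)^+\le(\theta_n-m)^++2n/N_m.$$
By (6.8), $(\theta_n-m)^+$ increases by at most $6/N_m$ in each step. Hence
$$\theta_n\le\bar\theta_n\le m+8n/N_m.\tag{6.9}$$

Next we claim that, for $0\le m<M$,
$$\theta_{2N_m}\ge m-1,\qquad\theta_n\ge m+1-4\sqrt{N_m/n}\quad(2N_m\le n\le n_{j+1}).\tag{6.10}$$
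For $n\ge2N_m$ we have $\bar\theta_n\ge m+1$, because $\Theta(m+1)\le2K^m$. Each such step multiplies $(m+1-\theta_n)^+$ by at most $1-\alpha_n/2$. The product of these factors from $2N_m$ to $n-1$ is at most $\sqrt{3N_m/n}$. So the first inequality in (6.10) implies the second. The second implies the first for $m+1$, and the first is trivial for $m=0$. This proves the claim.

It follows that $d_n\le4$ throughout the stage. Indeed, if $2N_m\le n\le2N_{m+1}$ and $m\le M-2$, then $m-1\le\theta_n\le\bar\theta_n\le m+3$. If $n\le2N_0$, then $\bar\theta_n\le2$. If $n\ge2N_{M-1}$, then $\theta_n\ge M-2$.

*Step 2: $\bar\theta_n$ crosses each bump quickly.* Fix $M/2\le m<M$. If $\bar\theta_n\in I_m$, then $n\ge N_m/16$ by (6.9). For these $n$ we have $\Theta(\bar\theta_n)=\Theta(\theta_n)+n\nu_j$, so these values are at least $\nu_j$ apart. The interval $\Theta(I_m)$ has length at most $3\eta K^m$. So there are at most $3\eta N_m+1\le4\eta N_m$ such $n$, and
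$$\sum_{n:\ \bar\theta_n\in I_m}\alpha_n\le64\eta=\tfrac1{64}.$$

*Step 3: $\theta_n$ crosses each bump slowly.* If $\theta_n\le m+1-2\eta$, then $n\le4N_m/\eta^2$ by (6.10). In particular, the orbit passes beyond $I_m'$ during the stage. For these $n$, (6.9) with $m+1$ in place of $m$ gives $\bar\theta_n\le m+1+\eta$. So a step starting in $I_m'$ has $d_n\le4\eta$ and length at most $12\eta\alpha_n$.

The step that first reaches or passes the left end of $I_m'$ has $n+1\ge N_m/16$, by (6.9). Its length is at most $12\alpha_n\le192/N_m\le\eta/2$. Thus the steps starting in $I_m'$ cover a distance of at least $\eta/2$, and
$$\sum_{n:\ \theta_n\in I_m'}\alpha_n\ge\tfrac1{24}.$$

*Step 4: the gain.* Summing over the $M/2$ bumps gives
$$\sum_n\alpha_n\big(\zeta(\theta_n)-\zeta(\bar\theta_n)\big)\ge M/80.$$
By (6.7), the bound $d_n\le4$ and the concavity of the logarithm,
$$\log\frac{R_{n+1}}{R_n}\ge\alpha_n\log(s_n\cos4\Delta)\ge\alpha_n\Big[\varepsilon\big(\zeta(\theta_n)-\zeta(\bar\theta_n)\big)-11\Delta^2\Big].$$
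With (6.5), this yields $\log R_{n_{j+1}}\ge M\Delta^2(1250-946)\ge\Delta$. ∎

*Proof of Theorem 6.1* For small $\rho$, choose an even $M$ with $\rho\le\Delta^2\le2\rho$. By Lemma 6.2, $S$ is uniformly $(1+C\rho)$-Lipschitzian. Start at $u_1=e_0$. The orbit stays in $P$ and satisfies
$$(n+1)u_{n+1}=nu_n+(1-\rho)\Phi_n(u_n).\tag{6.11}$$
The $n$th step fixes $0$ and has Lipschitz constant at most $1+C\Delta^2\alpha_n$. By (6.5), the product of these constants over any part of a stage is at most $2$.

Put $A_j=\|u_{n_j}\|$. We prove by induction on $j$ that
$$\|u_{n_j}-A_je_{j-1}\|\le\Delta^2A_j,\qquad A_{j+1}\ge\mathrm e^{\Delta/2}A_j.\tag{6.12}$$
The first inequality is trivial for $j=1$. Suppose that it holds for $j$, and that both hold for all smaller indices. By (6.5), (6.6) and Lemma 6.3,
$$\|u_{n_{j+1}}-A_jw_{n_{j+1}}\|\le(2\Delta^2+CMK^{-M})A_j\le3\Delta^2A_j .$$
So $A_{j+1}\ge(\mathrm e^\Delta-3\Delta^2)A_j$, which gives the second inequality. It also follows that $\|u_n\|\le2A_{j+1}$ for all $n\le n_{j+1}$. It remains to control the direction of $u_{n_{j+1}}$.

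For $n\ge K^{-M}n_{j+1}$ we have $n\nu_j\ge K^M\ge\Theta(M)$. So the coordinates $0,\dots,j-1$ of $\Phi_n(u_n)$ vanish. By (6.11), the part of $u_{n_{j+1}}$ in those coordinates has norm at most $2K^{-M}A_{j+1}$.

Let $\Pi$ be the projection onto the coordinates after the $j$th. The number $\|\Pi E(\theta)\|=\sqrt{1-a_j^2}$ depends only on the angles after the $j$th. By (6.2), (6.3) and the Lipschitz continuity of $E$,
$$\|\Pi\Phi_n(x)\|\le\tfrac32\big(\|\Pi x\|+4n\nu_{j+1}\|x\|\big),\qquad x\in P .$$
Thus $q_n=\|\Pi u_n\|$ satisfies $q_1=0$ and
$$(n+1)q_{n+1}\le\big(n+\tfrac32\big)q_n+12n\nu_{j+1}A_{j+1}\qquad(n<n_{j+1}).$$
Induction on $n$ gives $q_n\le24n\nu_{j+1}A_{j+1}$. In particular, $q_{n_{j+1}}\le24K^{-M}A_{j+1}$.

The $j$th coordinate of $u_{n_{j+1}}$ is nonnegative. Hence
$$\|u_{n_{j+1}}-A_{j+1}e_j\|\le52K^{-M}A_{j+1}\le\Delta^2A_{j+1}.$$
This completes the induction, and (6.12) shows that $A_j\to\infty$. ∎

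*Remark 6.4* For this problem, Theorem 2.4 gives convergence whenever $L<1/(1-\rho)$. So in $\ell_2$, with $\alpha_n=1/(n+1)$, the best possible tolerance $L-1$ has exact order $\rho$. For small $\rho$, the mapping of Theorem 6.1 satisfies $L<L^*(F)$. Thus the unrelaxed algorithm converges R-linearly for the same data that make the relaxed one unbounded.

## 7 Summary and conclusion

For the unrelaxed forms of Algorithms 4.9 and 6.3 of [1], in dimension at least two, the condition $L\psi<1$ can be replaced by $L<L^*(F)$ and $L<L^*(\widetilde F)$, respectively. Neither bound can be raised for any problem. For $g=h=I$ and $\rho\to0$, the tolerance $L-1$ gains the factor $\mathrm e/2$ in the worst case, and has order $1/\log^2(1/\rho)$ when $\varphi$ has a Lipschitz gradient. With weights $1/(n+1)$ in $\ell_2$, the order $\rho$ obtained in [1] cannot be improved, even for $T=I$ and $\varphi=0$. We have not determined the best constant in this last statement, nor the threshold for a constant relaxation parameter in $(0,1)$.
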